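\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\cL}{\mathcal L}
\newcommand{\AL}{\mathbf A_{\rm L}}
\newcommand{\AB}{\mathbf A_{\rm B}}
\newcommand{\KL}{\mathbf K_{\rm L}}
\newcommand{\KB}{\mathbf K_{\rm B}}
\newcommand{\PL}{\mathbf P_{\rm L}}
\newcommand{\PB}{\mathbf P_{\rm B}}
\newcommand{\dd}{\,{\rm d}}

\title{A Direct Proof of Spectral Bounds for High-Degree\\
Birkhoff-Preconditioned Collocation on the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gao, Jiao and Wang [arXiv:2609.39353] precondition Legendre--Gauss--Lobatto (LGL) collocation for elliptic Dirichlet problems by inverting a separable operator. They prove that, on the square, the preconditioned eigenvalues stay in a fixed annulus about the origin as the degree $N$ grows. We give a short, direct proof, for a uniformly positive definite $C^1$ diffusion matrix, a bounded continuous drift, and a bounded continuous nonnegative reaction coefficient. The key is that the values of the residual at the nodes control its $H^{-1}$-norm, up to an error that can be absorbed. Together with a classical identity of Bernstein, this reduces the lower bound to one chain of inequalities, with no compactness argument for the discrete solutions. The upper bound holds for every $N\ge2$. The lower bound holds whenever the collocation matrix is nonsingular, which is the case for all large $N$; an example with $N=3$ shows that this restriction is needed. For operators $-a(x)\partial_x^2-b(y)\partial_y^2+s(x,y)$, with $a,b$ bounded above and away from zero and $s\ge0$ bounded, we also bound the Euclidean condition numbers uniformly in $N$. The earlier bound required $s$ to be constant.
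\end{abstract}

\noindent\textbf{Key words.} Legendre collocation, Birkhoff preconditioners, eigenvalue bounds, Bernstein's identity, quadrature error

\smallskip
\noindent\textbf{AMS subject classifications.} 65N35, 65N12, 65F08

\section{Introduction}

Spectral collocation imposes a differential equation at Gaussian-type points, so variable coefficients enter the scheme only as diagonal matrices. The price is a dense system whose condition number grows like $N^4$ for a second-order problem discretised with degree $N$. Iterative solvers therefore need a preconditioner, and one wants to know that its quality does not deteriorate with $N$.

In one dimension, Wang, Samson and Zhao \cite{WSZ} obtained such a preconditioner from Birkhoff interpolation. In two dimensions, much of the earlier work uses low-order discretisations on the collocation grid; see, e.g., \cite{DM,PR,CGQ}. Recently, Li, Gao, Jiao and Wang \cite{LGJW} proposed to precondition
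\begin{equation}\label{eq:L}
\cL u=-\nabla\cdot(\mathbf A\nabla u)+\mathbf r\cdot\nabla u+su
\quad\text{in }\Omega=(-1,1)^2,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
by the inverse of the collocation matrix of $\cL_0=-a(x)\partial_x^2-b(y)\partial_y^2$, where
\begin{equation}\label{eq:ab}
a(x)=\frac12\int_{-1}^1a_{11}(x,y)\dd y,\qquad
b(y)=\frac12\int_{-1}^1a_{22}(x,y)\dd x .
\end{equation}
Their main result for general coefficients \cite[Theorem 3.3]{LGJW} bounds the preconditioned eigenvalues by $0<C_1\le|\lambda|\le C_2$. Its proof, the only one we know of, has three parts. The principal part is rescaled and treated as a perturbation of $\cL_0$, in the manner of Cordes, in a norm weighted by $1/(ab)$. The first-order part is controlled by a discrete interpolation inequality. Finally, a sequence of eigenvectors with $\lambda\to0$ is excluded by extracting a weak limit and passing to the limit in a discrete weak formulation.

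We replace this argument by a direct one. Our approach and results can be summarised in three points.
\begin{itemize}
\item[(i)] We prove two estimates. A one-line identity bounds the Hessian of a trial polynomial $v$ at the nodes by the principal part of $\cL v$ (Lemma \ref{lem:bern}). One use of quadrature exactness then compares $\cL v$ with its nodal values in the $H^{-1}$-norm (Lemma \ref{lem:quad}).

\item[(ii)] Let $\mathbf A$ be $C^1$ and uniformly positive definite, and let $\mathbf r$ and $s\ge0$ be bounded and continuous. With $\|\cdot\|_N$ the discrete norm, the whole lower bound is the chain
\[
\|\nabla^2v\|_N\lesssim\|\cL v\|_N+\|\nabla v\|_{L^2}
\lesssim\|\cL v\|_N+\|\cL v\|_{H^{-1}}
\lesssim\|\cL v\|_N+\eta_N\|\nabla^2v\|_N,
\]
where $\eta_N\to0$ is an explicit approximation error of the coefficients. This proves the annular bound for all large $N$, and for every smaller $N$ at which the collocation matrix is nonsingular (Theorem \ref{thm:main}). The exception cannot be removed (Remark \ref{rmk:small}). The proof uses no rescaling, no discrete interpolation inequality, no subsequences and no spectral information on differentiation matrices.

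\item[(iii)] For $\cL=\cL_0+s$, with $a,b$ bounded above and away from zero and $s\ge0$ bounded, Lemma \ref{lem:bern} also gives a short proof that the Euclidean condition numbers are bounded (Theorem \ref{thm:cond}). For constant $s$ this is \cite[Theorem 3.4]{LGJW}.
\end{itemize}

The ingredients have clear precedents. The pointwise identity in Lemma \ref{lem:bern} goes back to Bernstein \cite{Bern}; see also \cite[Chapter 3]{LU}. The quadrature identity \eqref{eq:MT} is taken from the proof of \cite[Lemma A.1]{LGJW}, and we reprove it. Absorbing lower-order terms through the stability of the continuous problem is the idea of Schatz \cite{Schatz}, and replacing coefficients by polynomials is customary in the analysis of numerical integration \cite{BM,CHQZ}. The closest work outside \cite{LGJW} concerns spline collocation of fixed degree on fine meshes. There Bialecki \cite{Bia} proved $H^2$ estimates for nonselfadjoint operators (as we recall, also by Bernstein's device), and Aitbayev and Bialecki \cite{AB} analysed a separable preconditioner. What we add is the weighted quadrature estimate for growing degree and the resulting short proof.

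Section \ref{sec:tools} contains the two estimates. Section \ref{sec:2d} applies them to the preconditioned matrices, and Section \ref{sec:concl} closes with comments on scope.

Our notation is as follows. Let $\mathbb P_n$ be the polynomials of degree at most $n$, and put
\[
\mathbb Q_n=\mathbb P_n\otimes\mathbb P_n,\qquad
V_n=\{p\in\mathbb Q_n:\ p=0\text{ on }\partial\Omega\}.
\]
Functions are real-valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|f\|_{-1}=\sup\{(f,\phi):\phi\in H_0^1(\Omega),\ \|\nabla\phi\|=1\}$. The Hessian is $\nabla^2v$, and $\mathbf A:\nabla^2v=a_{11}v_{xx}+2a_{12}v_{xy}+a_{22}v_{yy}$. The symbols $\|\cdot\|_2$ and $\kappa_2$ refer to the Euclidean norm and condition number. The constant $C$ may change from line to line, but never depends on $N$ or on the trial and test functions.

\section{Two estimates on the collocation grid}\label{sec:tools}

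Let $N\ge2$, and let $\{x_j,\omega_j\}_{j=0}^N$ be the LGL nodes and weights, with $x_0=-1$ and $x_N=1$. The rule has positive weights, is exact on $\mathbb P_{2N-1}$, and satisfies \cite{BM,CHQZ}
\begin{equation}\label{eq:equiv}
\int_{-1}^1p^2\dd x\le\sum_{j=0}^N\omega_jp(x_j)^2\le3\int_{-1}^1p^2\dd x,
\qquad p\in\mathbb P_N .
\end{equation}
Collocation sees only the interior nodes, so we define
\[
\langle f,g\rangle_N=\sum_{i,j=1}^{N-1}\omega_i\omega_j\,f(x_i,x_j)\,g(x_i,x_j),
\qquad \|f\|_N^2=\langle f,f\rangle_N,
\]
and $\|\nabla^2v\|_N^2=\|\nabla v_x\|_N^2+\|\nabla v_y\|_N^2$. Exactness and \eqref{eq:equiv} give
\begin{equation}\label{eq:exact}
\langle f,g\rangle_N=(f,g)\quad\text{if }fg\in V_{2N-1};
\qquad \|p\|_N\le3\|p\|\quad\text{if }p\in\mathbb Q_N .
\end{equation}

\subsection{Control of the Hessian via Bernstein's identity}

The first estimate needs no regularity of the coefficients.

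\begin{lem}\label{lem:bern}
Let $\mathbf A$ be symmetric, with eigenvalues in $[\alpha,\beta]\subset(0,\infty)$ at each interior node. Then every $v\in V_N$ satisfies
\begin{gather}
\|v_{xy}\|_N^2\le\|v_{xy}\|^2=\langle v_{xx},v_{yy}\rangle_N\le\|\nabla^2v\|_N^2,\label{eq:MT}\\
\|\nabla^2v\|_N\le\sqrt2\,\beta\alpha^{-2}\,\|\mathbf A:\nabla^2v\|_N .\label{eq:bern}
\end{gather}
\end{lem}

\begin{proof}
The polynomial $v_{xy}^2$ is nonnegative and lies in $\mathbb Q_{2N-2}$. Dropping the boundary nodes from the exact rule gives the first inequality in \eqref{eq:MT}. Since $v_{xx}=0$ for $y=\pm1$ and $v_{yy}=0$ for $x=\pm1$, we have $v_{xx}v_{yy}\in V_{2N-2}$. By \eqref{eq:exact} and two integrations by parts,
\[
\langle v_{xx},v_{yy}\rangle_N=(v_{xx},v_{yy})=-(v_x,v_{xyy})=\|v_{xy}\|^2 .
\]
The last inequality in \eqref{eq:MT} is Cauchy--Schwarz. Now sum the identity
\[
\frac{(\mathbf A:\nabla^2v)\,v_{xx}}{a_{22}}
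=\frac{\nabla v_x\cdot\mathbf A\nabla v_x}{a_{22}}+\big(v_{xx}v_{yy}-v_{xy}^2\big)
\]
over the interior nodes with weights $\omega_i\omega_j$. By \eqref{eq:MT}, the last bracket has a nonnegative sum. Hence
\[
\alpha\beta^{-1}\|\nabla v_x\|_N^2\le\alpha^{-1}\|\mathbf A:\nabla^2v\|_N\,\|v_{xx}\|_N,
\]
so $\|\nabla v_x\|_N\le\beta\alpha^{-2}\|\mathbf A:\nabla^2v\|_N$. Exchanging $x$ and $y$ gives the same bound for $\nabla v_y$.
\end{proof}

To pass from sums over interior nodes to integrals, we use the weight $\rho$ defined by
\[
\frac1\rho=\frac1{1-x^2}+\frac1{1-y^2},\qquad\text{so that}\qquad
0<\rho\le\min\{1-x^2,\,1-y^2\}\quad\text{in }\Omega .
\]

\begin{lem}\label{lem:norms}
For $v\in V_N$ and every multi-index $\gamma$ with $|\gamma|\le2$,
\begin{equation}\label{eq:norms}
\|v\|_N+\|\nabla v\|_N\le C\|\nabla v\|,\qquad
\|\partial^\gamma v\|_N+\|\sqrt\rho\,\partial^\gamma v\|\le C\|\nabla^2v\|_N .
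\end{equation}
\end{lem}

\begin{proof}
The first bound follows from \eqref{eq:exact} and Poincar\'e's inequality. Since $v_x=0$ for $y=\pm1$ and $v_y=0$ for $x=\pm1$, Poincar\'e's inequality on lines gives $\|v\|+\|\nabla v\|\le C\|v_{xy}\|$. In view of \eqref{eq:MT}, only $\|\sqrt\rho\,v_{xx}\|$ and $\|\sqrt\rho\,v_{yy}\|$ remain to be bounded. Using \eqref{eq:equiv} in $y$ and exactness in $x$, we get
\[
\|\sqrt\rho\,v_{xx}\|^2\le\sum_{j=1}^{N-1}\omega_j\int_{-1}^1(1-x^2)\,v_{xx}(x,x_j)^2\dd x
=\langle(1-x^2)v_{xx},v_{xx}\rangle_N\le\|v_{xx}\|_N^2,
\]
and likewise for $v_{yy}$.
\end{proof}

\subsection{Control of the quadrature error via Hardy's inequality}

We recall two textbook facts about $\phi\in H_0^1(\Omega)$. Hardy's inequality $\int_0^1f^2t^{-2}\dd t\le4\int_0^1(f')^2\dd t$ for $f(0)=0$, applied on horizontal and vertical lines, gives
\begin{equation}\label{eq:hardy}
\|\phi/\rho\|\le3\|\nabla\phi\| .
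\end{equation}
The orthogonal projection $\Pi_m$ onto $V_m$ for the inner product $(\nabla\cdot,\nabla\cdot)$ satisfies, for $m\ge1$ (see \cite[Section 7]{BM} or \cite[Section 5.8]{CHQZ}),
\begin{equation}\label{eq:proj}
\|\nabla\Pi_m\phi\|^2+\|\nabla(\phi-\Pi_m\phi)\|^2=\|\nabla\phi\|^2,\qquad
\|\phi-\Pi_m\phi\|\le Cm^{-1}\|\nabla\phi\| .
\end{equation}

\begin{lem}\label{lem:quad}
Let $c$ be bounded and continuous in $\Omega$. Put $m=\lfloor N/2\rfloor$ and
\[
\eta_N(c)=N^{-1/2}\sup_\Omega|c|+\inf_{p\in\mathbb Q_{N-1-m}}\ \sup_\Omega\sqrt\rho\,|c-p| .
\]
Then $\eta_N(c)\to0$ as $N\to\infty$. Moreover, for all $g\in\mathbb Q_N$ and $\phi\in H_0^1(\Omega)$,
\begin{equation}\label{eq:quad}
\big|(cg,\phi)-\langle cg,\Pi_m\phi\rangle_N\big|
\le C\eta_N(c)\big(\|\sqrt\rho\,g\|+\|g\|_N\big)\|\nabla\phi\|,
\end{equation}
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
If $c\in C(\overline\Omega)$, then $\eta_N(c)\to0$ by the Weierstrass theorem. In general, multiply $c$ by a cutoff in $C_c(\Omega)$, with values in $[0,1]$, that equals $1$ where $\rho\ge\varepsilon^2$. The product lies in $C(\overline\Omega)$, and $\sqrt\rho\,c$ changes by at most $\varepsilon\sup|c|$. So the limit is again zero.

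Let $\|\nabla\phi\|=1$ and $\psi=\Pi_m\phi$. Take $p\in\mathbb Q_{N-1-m}$ and set $\delta=\sup\sqrt\rho\,|c-p|$. The product $gp\psi$ lies in $V_{2N-1}$, so \eqref{eq:exact} yields
\begin{equation}\label{eq:split}
(cg,\phi)-\langle cg,\psi\rangle_N
=(cg,\phi-\psi)+\big((c-p)g,\psi\big)-\big\langle(c-p)g,\psi\big\rangle_N .
\end{equation}
By Cauchy--Schwarz, the three terms on the right are bounded in modulus by
\[
\sup|c|\;\|\sqrt\rho\,g\|\,\|(\phi-\psi)/\sqrt\rho\|,\qquad
\delta\,\|\sqrt\rho\,g\|\,\|\psi/\rho\|,\qquad
\delta\,\|g\|_N\,\|\psi/\sqrt\rho\|_N .
\]
From \eqref{eq:hardy} and \eqref{eq:proj},
\[
\|(\phi-\psi)/\sqrt\rho\|^2\le\|\phi-\psi\|\,\|(\phi-\psi)/\rho\|\le C/N,\qquad
\|\psi/\rho\|\le3 .
\]
Finally, $\psi$ is divisible by $(1-x^2)(1-y^2)$, so $\psi^2/\rho\in V_{2m}\subset V_{2N-1}$. Hence
$\|\psi/\sqrt\rho\|_N=\|\psi/\sqrt\rho\|\le\|\psi/\rho\|\le3$. Taking the infimum over $p$ proves \eqref{eq:quad}.
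\end{proof}

\section{Bounds for the preconditioned matrices}\label{sec:2d}

\subsection{The collocation matrices}

A polynomial $v\in V_N$ is determined by the vector $\bm v$ of its $(N-1)^2$ interior nodal values. The Lagrange collocation matrices $\AL$ and $\KL$ map $\bm v$ to the interior nodal values of $\cL v$ and $\cL_0v$, respectively. The preconditioner of \cite{LGJW} is $\PL=\KL^{-1}$. It exists whenever $a$ and $b$ are positive. Indeed, if $\KL\bm v=\bm 0$, then Lemma \ref{lem:bern} with the matrix ${\rm diag}(a,b)$ gives $v_{xy}=0$, and so $v=0$.

The Birkhoff matrices $\AB$ and $\KB=\PB^{-1}$ represent the same maps, with $v$ expanded in the tensor-product Birkhoff basis of $V_N$ \cite{WSZ}. If $\mathbf T$ is the change-of-basis matrix, then $\AB=\AL\mathbf T$ and $\KB=\KL\mathbf T$. Thus, as noted in \cite{LGJW},
\[
\AB\PB=\AL\PL=:\mathbf M_N .
\]
We also write $\|\bm f\|_N^2=\sum_{i,j=1}^{N-1}\omega_i\omega_j|f_{ij}|^2$ for a real or complex vector of nodal values.

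\subsection{Eigenvalue bounds for general coefficients}

We make the following assumptions on \eqref{eq:L}.
\begin{itemize}
\item[(A1)] The matrix $\mathbf A=(a_{ij})$ is symmetric, its entries belong to $C^1(\overline\Omega)$, and its eigenvalues lie in $[\alpha,\beta]\subset(0,\infty)$ throughout $\overline\Omega$.
\item[(A2)] The coefficients $\mathbf r$ and $s$ are bounded and continuous in $\Omega$, and $s\ge0$.
\end{itemize}
These follow from the hypotheses of \cite[Theorem 3.3]{LGJW}, where the boundedness of $\mathbf r$ is used through the constant $q_\infty$ of their Lemma A.2. Under (A1)--(A2), the operator $\cL:H_0^1(\Omega)\to H^{-1}(\Omega)$ is bijective \cite[Theorem 8.3]{GT}. Its inverse is therefore bounded:
\begin{equation}\label{eq:cont}
\|\nabla u\|\le C\|\cL u\|_{-1},\qquad u\in H_0^1(\Omega).
\end{equation}

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A2)}, and define $a,b$ by \eqref{eq:ab}. There are constants $C_1,C_2>0$ and $N_0$, independent of $N$, such that $\AL$ is nonsingular for $N\ge N_0$ and
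\begin{equation}\label{eq:main}
C_1\|\bm f\|_N\le\|\mathbf M_N\bm f\|_N\le C_2\|\bm f\|_N,\qquad \bm f\in\mathbb C^{(N-1)^2}.
\end{equation}
In particular, every eigenvalue $\lambda$ of $\AL\PL=\AB\PB$ satisfies
\begin{equation}\label{eq:annulus}
0<C_1\le|\lambda|\le C_2 .
\end{equation}
The upper bounds hold for all $N\ge2$. The lower bounds hold for all $N\ge N_0$, and for every smaller $N$ at which $\AL$ is nonsingular.
\end{thm}

\begin{proof}
Since $\mathbf M_N$ is real, it suffices to prove \eqref{eq:main} for real $\bm f$. Taking $\bm f$ to be an eigenvector then gives \eqref{eq:annulus}. Let $v\in V_N$ have nodal values $\PL\bm f$, so that
\[
\|\bm f\|_N=\|\cL_0v\|_N,\qquad \|\mathbf M_N\bm f\|_N=\|\cL v\|_N .
\]
The averages $a,b$ lie in $[\alpha,\beta]$. By Lemma \ref{lem:bern} with the matrix ${\rm diag}(a,b)$, the quantities $\|\cL_0v\|_N$ and $\|\nabla^2v\|_N$ are equivalent, uniformly in $N$. We therefore compare $\|\cL v\|_N$ with $\|\nabla^2v\|_N$. Write
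\[
\cL v=-\mathbf A:\nabla^2v+\mathbf q\cdot\nabla v+sv=\sum_{|\gamma|\le2}c_\gamma\,\partial^\gamma v,
\qquad \mathbf q=\mathbf r-\nabla\cdot\mathbf A .
\]
Each $c_\gamma$ is bounded and continuous in $\Omega$. The upper bound $\|\cL v\|_N\le C\|\nabla^2v\|_N$ is immediate from \eqref{eq:norms}.

For the lower bound, put $\eta_N=\sum_\gamma\eta_N(c_\gamma)$. Apply \eqref{eq:quad} with $c=c_\gamma$ and $g=\partial^\gamma v$, sum over $\gamma$, and use \eqref{eq:norms}. For $\phi\in H_0^1(\Omega)$ with $\|\nabla\phi\|=1$, this gives
\[
|(\cL v,\phi)|\le\|\cL v\|_N\,\|\Pi_m\phi\|_N+C\eta_N\|\nabla^2v\|_N .
\]
Here $\|\Pi_m\phi\|_N\le C$ by \eqref{eq:norms} and \eqref{eq:proj}. Hence
\begin{equation}\label{eq:neg}
\|\cL v\|_{-1}\le C\|\cL v\|_N+C\eta_N\|\nabla^2v\|_N .
\end{equation}
Consequently,
\begin{align*}
\|\nabla^2v\|_N
&\le C\|\mathbf A:\nabla^2v\|_N &&\text{by \eqref{eq:bern}}\\
&\le C\big(\|\cL v\|_N+\|\nabla v\|\big) &&\text{by \eqref{eq:norms}}\\
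&\le C\big(\|\cL v\|_N+\|\cL v\|_{-1}\big) &&\text{by \eqref{eq:cont}}\\
&\le C_*\|\cL v\|_N+C_*\eta_N\|\nabla^2v\|_N &&\text{by \eqref{eq:neg}},
\end{align*}
with $C_*$ independent of $N$ and $v$. Choose $N_0$ so that $C_*\eta_N\le\frac12$ for $N\ge N_0$. For such $N$ we obtain $\|\nabla^2v\|_N\le2C_*\|\cL v\|_N$. This is the lower bound, and it shows that $\AL$ is nonsingular. Decreasing $C_1$ covers the finitely many smaller $N$ at which $\AL$ is nonsingular.
\end{proof}

\begin{rmk}\label{rmk:small}
The statement of \cite[Theorem 3.3]{LGJW} displays no restriction on $N$, but its proof of the lower bound concerns sequences $N_k\to\infty$. A restriction is unavoidable. Take
\[
\cL=-\Delta+6(x\partial_x+y\partial_y)+1,\qquad N=3,\qquad v=(1-x^2)(1-y^2).
\]
This operator satisfies (A1)--(A2). It also satisfies the hypotheses of \cite{LGJW}, by $H^2$-regularity on convex domains \cite[Chapter 3]{Gris}. At the four interior nodes $x^2=y^2=\frac15$, so
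\[
\cL v=\tfrac{80}{25}-\tfrac{96}{25}+\tfrac{16}{25}=0 .
\]
Thus $0$ is an eigenvalue of $\mathbf M_3$. Theorem \ref{thm:main} omits from the lower bound only those $N$ for which no positive lower bound exists.
\end{rmk}

\begin{rmk}\label{rmk:H2}
The theorem of \cite{LGJW} assumes in addition that the solution of $\cL u=f$ satisfies $\|u\|_{H^2}\le C_A\|f\|$. We use only \eqref{eq:cont}, which also follows directly from that assumption. Given $u\in H_0^1(\Omega)$, let $w\in H_0^1(\Omega)$ solve $-\nabla\cdot(\mathbf A\nabla w)=\cL u$, so that $\|\nabla w\|\le\alpha^{-1}\|\cL u\|_{-1}$. Then $\cL(u-w)=-\mathbf r\cdot\nabla w-sw$, and the assumption gives $\|u-w\|_{H^2}\le C\|\nabla w\|$. The sign of $s$ enters our proof only through \eqref{eq:cont}.
\end{rmk}

\subsection{Euclidean conditioning for separable principal parts}

Theorem \ref{thm:main} bounds the condition number in the quadrature norm. When the principal part equals $\cL_0$, the Euclidean norm can be treated as well. We use the classical bound $\omega_{\max}:=\max_j\omega_j\le C/N$; see \cite{BM}.

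\begin{thm}\label{thm:cond}
Let $\cL=-a(x)\partial_x^2-b(y)\partial_y^2+s(x,y)$, where $0<\alpha\le a,b\le\beta$ and $0\le s\le s_{\max}$. Then, for all $N\ge2$,
\[
\kappa_2(\AL\PL)=\kappa_2(\AB\PB)\le C,
\]
where $C$ depends only on $\alpha$, $\beta$ and $s_{\max}$.
\end{thm}

\begin{proof}
Let $v\in V_N$. As in \cite{LGJW}, we test with $v/(ab)$. Exactness and integration by parts along the grid lines, followed by Poincar\'e's inequality and \eqref{eq:equiv}, give
\[
\Big\langle\cL v,\frac v{ab}\Big\rangle_N
\ge\sum_{j=1}^{N-1}\frac{\omega_j}{b(x_j)}\int_{-1}^1v_x(x,x_j)^2\dd x
+\sum_{i=1}^{N-1}\frac{\omega_i}{a(x_i)}\int_{-1}^1v_y(x_i,y)^2\dd y
\ge\frac{\|v\|_N^2}{3\beta}.
\]
Hence $\|v\|_N\le C\|\cL v\|_N$, and so $\|\cL_0v\|_N\le C\|\cL v\|_N$. Since $v(x,y)=\int_{-1}^x\int_{-1}^yv_{xy}$, Lemma \ref{lem:bern} yields
\[
\max_{\overline\Omega}|v|\le2\|v_{xy}\|\le C\|\cL_0v\|_N\le C\|\cL v\|_N
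\le C\omega_{\max}\|\AL\bm v\|_2 .
\]
Therefore $\|\bm v\|_2\le(N-1)\max|v|\le C\|\AL\bm v\|_2$, that is, $\|\AL^{-1}\|_2\le C$. The case $s=0$ gives $\|\PL\|_2\le C$. We finish as in \cite[Appendix B]{LGJW}. If $\mathbf S$ is the diagonal matrix of nodal values of $s$, then $\AL=\KL+\mathbf S$. Thus both
\[
\mathbf M_N=\mathbf I+\mathbf S\PL\qquad\text{and}\qquad
\mathbf M_N^{-1}=\mathbf I-\mathbf S\AL^{-1}
\]
are bounded uniformly in $N$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under (A1)--(A2) and for large $N$, the annular bound of \cite{LGJW} follows from Bernstein's identity, the three-term splitting \eqref{eq:split} of the quadrature error, and the stability of the continuous problem. The threshold is given by the condition $C_*\eta_N\le\frac12$. Two questions lie outside this argument.
\begin{itemize}
\item[(i)] For general coefficients, \eqref{eq:main} is a bound in the quadrature norm. We make no claim about the Euclidean condition number in that case.
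\item[(ii)] The proof of Lemma \ref{lem:bern} is specific to the plane. An extension to three dimensions would need a substitute for it.
\end{itemize}

\end{document}
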